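# Sharp Privacy Thresholds for Universally Sufficient Randomized Response Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a variable with $k\ge 3$ categories, no randomized response design with $\epsilon$-local differential privacy is sufficient, in Blackwell's sense, for all other such designs. We study the least level $\epsilon'$ at which one design is sufficient for every $\epsilon$-private design. We prove that $2\sinh(\epsilon'/2)\sim\sqrt{\pi k/2}\,\epsilon$ as $k\to\infty$ and $\epsilon\to0$, at any relative rates, and that $e^{\epsilon'}\sim(k-1)e^{\epsilon}$ as $\epsilon\to\infty$, uniformly in $k$. In both limits the threshold is attained by the subset design that is minimax under squared error loss. For all $k$ and $\epsilon$, we determine $\sinh(\epsilon'/2)$ within a constant factor. At a fixed level $\epsilon'$ and as $k\to\infty$, we evaluate every mixture of $t$-subset designs, including RAPPOR. For $k=3$ we find the exact threshold, and there a proper mixture beats the minimax design. The main tool is a sharp comparison in the convex order between bounded random vectors and Gaussian vectors.

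**Key words and Phrases:** Blackwell sufficiency; convex order; local differential privacy; minimax design; RAPPOR algorithm; $t$-subset design.

## 1. Introduction

Randomized response (RR), which began with Warner (1965), protects a respondent by replacing the true answer with a random one. Let the true categories be $1,\dots,k$. An RR design is a finite matrix $P$ whose entry $P_z(x)$ is the probability of response $z$ when the true category is $x$. We discard zero rows. The *parity* of $P$ is the largest ratio of two entries in the same row, and $P$ provides $\epsilon$-local differential privacy when its parity is at most $\gamma=e^\epsilon$. A design $P$ is *sufficient* for a design $A$, written $P\succeq A$, if $A=CP$ for some transition probability matrix $C$ (Blackwell, 1951, 1953).

For $k=2$, Warner's design is sufficient for all designs with the same privacy level. For $k\geq3$ there are many admissible designs and no best one (Kairouz et al., 2016; Chai and Nayak, 2018). Chai and Nayak (2019) therefore fixed a particular task, linear unbiased estimation of the cell probabilities under squared error loss. They proved that a certain $t$-subset design $P_q$, due to Wang et al. (2016) and Ye and Barg (2018), is minimax for it. They also noted that survey data serve many purposes, and that $P_q$ need not be optimal for the others.

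We ask how far their optimality result can be extended. How much must the privacy level be relaxed before $P_q$ is at least as good as every $\epsilon$-private design for *every* purpose? Can another design achieve this with less?

**Definition 1.1.** A design is *$\gamma$-universal* if it is sufficient for every design with parity at most $\gamma$. The infimum of the parities of $\gamma$-universal designs is denoted by $\Gamma_k(\gamma)$.

From data collected with a $\gamma$-universal design, an analyst can generate exactly the data that any $\gamma$-private design would have produced from the same respondents. The design to be imitated can be chosen after the survey. It can also depend on the responses generated earlier, so sequentially interactive mechanisms (Duchi et al., 2018) with finite outputs are covered.

Put $\psi(\gamma)=(\gamma-1)^2/\gamma=4\sinh^2(\epsilon/2)$. Our main result, Theorem 3.3, is that
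$$
\frac{\psi(\Gamma_k(\gamma))}{(k-1)\psi(\gamma)}\;\longrightarrow\;
\begin{cases}\pi/2 & \text{as } k\to\infty \text{ and }\gamma\to1,\\ 1&\text{as }\gamma\to\infty,\text{ uniformly in }k,\end{cases}
$$
and that this ratio always lies between two absolute constants. The minimax design attains both limits. For comparison, ordinary $k$-ary RR is $\gamma$-universal only from parity $1+(k-1)(\gamma-1)$ onward. At a fixed parity, it therefore covers levels $\epsilon$ of order $1/k$, whereas $P_q$ covers levels of order $1/\sqrt k$, with the best possible constant.

We know of no earlier determination of $\Gamma_k(\gamma)$ for $k\ge3$. Later work on subset designs concerns specified losses (Ye and Barg, 2019; Pan, 2026). Amorino and Gloter (2025) and Nam et al. (2026) study the Blackwell order within one privacy level. The closest question we know outside privacy is joint measurability. Bluhm et al. (2022) express the noise needed to simulate all *two-outcome* measurements on a centrally symmetric state space through a 1-summing constant. Zhang and Chitambar (2024) and Renner (2024) show that, for a qubit, measurements with more outcomes need no additional noise. The main difficulty here is of that kind. Our lower bound for $\gamma\to1$ uses only yes/no questions, and we must show that designs with arbitrarily many responses are asymptotically no harder to imitate.

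Section 2 restates the problem in terms of the convex order. Section 3 proves the Gaussian comparison and the main result. Section 4 treats mixtures, RAPPOR and the case $k=3$, and Section 5 lists what remains open.

## 2. Sufficiency Criteria

Throughout, $k\ge3$. For $u,v\in\mathbb R^k$, let
$$\langle u,v\rangle=\frac1k\sum_xu(x)v(x),\qquad \|u\|^2=\langle u,u\rangle,\qquad \operatorname{osc}u=\max u-\min u .$$
Let $\bar u$ be the average of the entries of $u$, and let $\mathcal H=\{u:\bar u=0\}$. For $u\in\mathcal H$ we have $\|u\|\le\frac12\operatorname{osc}u$. The usual Euclidean product and norm are written $u\cdot v$ and $|u|$.

For random vectors, write $W\preceq Y$ if $E\phi(W)\le E\phi(Y)$ for all convex $\phi$. Equivalently, there is a coupling with $E[Y\mid W]=W$ (Strassen, 1965). Jensen's inequality gives three facts that we use freely.

- $E[W\mid\mathcal F]\preceq W$ for any $\sigma$-field $\mathcal F$.
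- $sW\preceq W$ if $EW=0$ and $0\le s\le1$.
- The class $\{W:W\preceq Y\}$ is closed under mixtures of laws, and under convex combinations of vectors defined on a common probability space.

Given a design $P$, let $W_P$ take the value $P_z/\bar P_z-\mathbf 1$ with probability $\bar P_z$. This is a centered random vector in $\mathcal H$, and it is an affine function of the posterior distribution under the uniform prior. Blackwell's (1953) theorem states that
$$P\succeq A\iff W_A\preceq W_P. \tag{2.1}$$
If $A$ has parity at most $\gamma$, then $\operatorname{osc}W_A\le\gamma-1$.

For $1\le t\le k-1$, the *$t$-subset design* $P_t$ with parity $\Gamma$ has one row for each set $T$ of $t$ categories. That row is a constant times $\mathbf 1+(\Gamma-1)\mathbf 1_T$. Let $T$ be a uniformly random $t$-set and define
$$
Y_t=\frac{k^{3/2}}{\sqrt{t(k-t)}}\Big(\mathbf 1_T-\frac tk\mathbf 1\Big),\qquad
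\chi_t=\frac{t(k-t)(\Gamma-1)^2}{(k-t+t\Gamma)^2}.
$$
Then $W_{P_t}$ has the law of $\sqrt{\chi_t/k}\,Y_t$, and $Y_{k-t}$ has the law of $-Y_t$. For $w\in\mathcal H$ and any function $h$ of $T$, direct calculation gives
$$
\langle Y_t,w\rangle=\sqrt{\frac{k}{t(k-t)}}\sum_{x\in T}w(x),\qquad E\langle Y_t,w\rangle^2=\frac{k}{k-1}\|w\|^2, \tag{2.2}
$$
$$
E[h(T)Y_t(x)]=\sqrt{\frac{kt}{k-t}}\,\big(E[h(T)\mid x\in T]-Eh(T)\big). \tag{2.3}
$$

The function $f$ of Chai and Nayak (2019) is $f(t)=k(1+\chi_t)$. Their minimax design at parity $\Gamma$ is $P_q$, where $q$ maximizes $\chi_t$. With $x_0=k/(\Gamma+1)$, it satisfies $|q-x_0|<1$, and $q=1$ if $x_0<1$. Note that
$$
\chi_t=\psi(\Gamma)\frac{u}{(1+u)^2}\le\frac{\psi(\Gamma)}4,\qquad\text{where } u=\frac{\Gamma t}{k-t}. \tag{2.4}
$$
Suppose $x_0\ge1$ and take $t=\lfloor x_0\rfloor$. Since $k-x_0\ge x_0$, we have $1\ge u=\frac t{x_0}\cdot\frac{k-x_0}{k-t}\ge(t/x_0)^2\ge\frac14$. Hence
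$$
\chi_q\ge\tfrac4{25}\psi(\Gamma)\ \text{ if }x_0\ge1,\qquad \chi_q/\psi(\Gamma)\to\tfrac14\ \text{ as }x_0\to\infty. \tag{2.5}
$$

A *mixture* $P_M$ draws $t$ with probability $\alpha_t$ and then applies $P_t$. The next lemma shows that mixtures suffice for our problem. It is the usual reduction to extremal, symmetric designs (Kairouz et al., 2016; Nam et al., 2026).

**Lemma 2.1.** *If some design with parity at most $\Gamma$ is $\gamma$-universal, then so is some mixture of $t$-subset designs with parity $\Gamma$.*

*Proof.* A row with minimum $m$ equals $m(\mathbf 1+(\Gamma-1)u)$ for some $u\in[0,1]^k$, and $u=\int_0^1\mathbf 1_{\{u>s\}}ds$. So the row is a nonnegative combination of vectors $\mathbf 1+(\Gamma-1)\mathbf 1_T$. The constant vector is a positive combination of those with $|T|=1$, so only the sizes $1\le|T|\le k-1$ are needed.

Splitting each row in this way gives a design that is sufficient for the original one, and hence $\gamma$-universal. Its column permutations are $\gamma$-universal, and so is their uniform mixture. Merging proportional rows finishes the proof. □

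**Lemma 2.2.** *$P_1$ with parity $\Gamma$ is $\gamma$-universal if and only if $\Gamma\ge1+(k-1)(\gamma-1)$.*

*Proof.* Since $P_1$ is invertible, $P_1\succeq A$ exactly when every row $r$ of $A$ is a nonnegative combination of the rows of $P_1$. This means $\min r\ge\sum_xr(x)/(\Gamma+k-1)$. Under parity $\gamma$, the least value of $\min r/\sum_xr(x)$ is $1/(1+(k-1)\gamma)$, and the $(k-1)$-subset design attains it. □

## 3. Derivation of the Sharp Thresholds

Let $c(k,t)$ be the largest $c$ such that $cW\preceq Y_t$ for every centered, finitely valued $W$ in $\mathcal H$ with $\operatorname{osc}W\le2$. Note that $c(k,t)=c(k,k-t)$. Our main task is to show that $c(k,t)\to\sqrt{2/\pi}$. We first solve the corresponding Gaussian problem and then transfer the solution to $Y_t$.

### 3.1. A Gaussian Comparison

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $g$ be a standard normal variable. The following lemma says that a polyhedron has no more Gaussian mass than a centered slab with the same inradius. Inequalities of this type, in much greater generality, are due to Méndez-Hernández (2002). We include a short proof of the form we need.

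**Lemma 3.1.** *Let $n_1,\dots,n_J$ be unit vectors and $p_1,\dots,p_J$ probabilities with $\sum p_jn_j=0$. For real $r_1,\dots,r_J$, put $r=\sum p_jr_j$. Then*
$$\Pr(n_j\cdot G\le r_j\text{ for all }j)\le\Pr(|g|\le r).$$

*Proof.* Write $G=S_N$, where $S_0=0$ and the increments of $S_l$ are independent $N(0,I/N)$ vectors. Set
$$M_l=r+\max_j(n_j\cdot S_l-r_j).$$
A maximum is at least a weighted average, so $M_l\ge0$.

Let $j(l)$ be the first index attaining the maximum at time $l-1$, and put $\zeta_l=n_{j(l)}\cdot(S_l-S_{l-1})$. The $\zeta_l$ are independent $N(0,1/N)$ variables, and $M_l\ge M_{l-1}+\zeta_l$. Therefore
$$M_N\ge\max_{0\le l\le N}(\zeta_{l+1}+\dots+\zeta_N).$$
As $N\to\infty$, the right side converges in law to the maximum of Brownian motion on $[0,1]$, which has the law of $|g|$. The event in the lemma is $\{M_N\le r\}$, so the result follows. □

**Theorem 3.1.** *Let $X$ be a centered random vector in $\mathbb R^d$ with $|X|\le\sqrt{2/\pi}$. Then $X\preceq G$. The constant cannot be increased in any dimension.*

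*Proof.* Put $\rho=\sqrt{2/\pi}=E|g|$, and let $B$ be the ball of radius $\rho$ centered at $0$. Let $\phi:\mathbb R^d\to\mathbb R$ be convex, and let $\hat\phi$ be its least concave majorant on $B$. By Carathéodory's theorem and the convexity of $\phi$,
$$\hat\phi(0)=\sum_j p_j\phi(\rho n_j)$$
for finitely many unit vectors $n_j$ and positive probabilities $p_j$ with $\sum p_jn_j=0$.

Subtract from $\phi$ an affine function that supports $\hat\phi$ from above at $0$. This does not change $E\phi(G)-E\phi(X)$. Now $\phi\le0$ on $B$, and $\phi(\rho n_j)=0$ for each $j$. It suffices to prove that $E\phi(G)\ge0$.

A subgradient $u_j$ of $\phi$ at $\rho n_j$ satisfies $u_j\cdot(x-\rho n_j)\le\phi(x)\le0$ on $B$. Hence $u_j=\lambda_jn_j$ with $\lambda_j\ge0$, and
$$\phi(x)\ge F(x):=\max_j\lambda_j(n_j\cdot x-\rho)\quad\text{for all }x\in\mathbb R^d.$$
If some $\lambda_j$ is zero, then $F\ge0$ and we are done. Otherwise put $\Lambda=\sum p_j/\lambda_j$. Lemma 3.1 with $r_j=\rho+s/\lambda_j$ gives
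$$\Pr(F(G)\le s)\le\Pr(|g|\le\rho+\Lambda s)\quad\text{for all real }s.$$
Thus $F(G)$ is stochastically at least $(|g|-\rho)/\Lambda$, which has mean zero.

For sharpness, let $X$ be uniform on two opposite points of the first axis and take $\phi(x)=|x_1|$. □

**Remark 3.1.** For positively homogeneous $\phi$, Theorem 3.1 amounts to Linhart's (1977) inequality that a segment has the least mean width among convex sets of given circumradius. With an unspecified constant, it follows from the subgaussian comparison theorem of van Handel (2025). We need both arbitrary $\phi$ and the exact constant.

### 3.2. Comparison with $t$-subset Designs

We begin with a rough bound. It will also let us remove approximation errors exactly.

**Lemma 3.2.** *For all $k$ and $t$, $c(k,t)\ge1/\sqrt{32}$.*

*Proof.* We may assume $t\le k/2$. Fix $v\in\mathcal H$ with $\operatorname{osc}v\le1$. Given $T$, assign distinct, uniformly random partners $x'\notin T$ to the elements $x\in T$. Draw independent signs $\zeta_x$ with means $v(x)-v(x')$. Let $h(T)$ be the conditional mean of $\operatorname{sign}\sum_{x\in T}\zeta_x$ given $T$, where $\operatorname{sign}0=0$.

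Now condition on $x\in T$. The joint law of the other $t-1$ pairs is unchanged when the two members of any pair are exchanged. So their signs are independent, fair, and independent of $\zeta_x$. Also $E\zeta_x=\frac k{k-1}v(x)$. Therefore
$$E[h\mid x\in T]=\mu_t\frac k{k-1}v(x),\qquad\text{where }\ \mu_t=\binom{t-1}{\lfloor (t-1)/2\rfloor}2^{-(t-1)}\ge\frac1{\sqrt{2t}}.$$
Averaging over $x$ gives $Eh=0$. By (2.3), $E[hY_t]=sv$, where $s\ge1/\sqrt2$ does not depend on $v$. Draw a sign $\zeta$ with $E[\zeta\mid T]=h(T)$. Then $\zeta$ is fair and $E[Y_t\mid\zeta]=s\zeta v$, so $s\zeta v\preceq Y_t$.

Finally, let $W$ be centered with $\operatorname{osc}W\le2$, and let $W'$ be an independent copy. The vector $V=(W-W')/4$ is symmetric and has $\operatorname{osc}V\le1$. Its law is thus a mixture of laws of the form $\zeta v$, which gives $sV\preceq Y_t$. Since $E[V\mid W]=W/4$, we get $sW/4\preceq Y_t$. □

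**Lemma 3.3.** *Let $U$ and $W$ be centered, finitely valued vectors in $\mathcal H$ on a common probability space. If $U\preceq Y_t$ and $\operatorname{osc}(W-U)\le\Delta$, then $W/(1+3\Delta)\preceq Y_t$.*

*Proof.* We may take $\Delta>0$. Since $1/3<2/\sqrt{32}$, Lemma 3.2 gives $(W-U)/(3\Delta)\preceq Y_t$. The vector $W/(1+3\Delta)$ is a convex combination of this vector and $U$. □

Next we treat vectors with a fixed number of values. We use the central limit theorem for simple random sampling (Hájek, 1960) in the following form. Suppose that $t\to\infty$ with $t\le k/2$, and that $w_1,\dots,w_m\in\mathcal H$ have uniformly bounded entries and a Gram matrix converging to $\Sigma$. Then $(\langle Y_t,w_i\rangle)_{i\le m}$ converges in law to $N(0,\Sigma)$.

**Lemma 3.4.** *Fix $m\ge2$ and $0<c<\sqrt{2/\pi}$, and let $I$ be uniform on $\{1,\dots,m\}$. There is a $t_0$ such that $cw_I\preceq Y_t$ whenever $t_0\le t\le k/2$ and $w_1,\dots,w_m\in\mathcal H$ satisfy*
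$$\textstyle\sum_i w_i=0,\qquad\|w_i\|\le1,\qquad\operatorname{osc}w_i\le4.$$

*Proof.* Suppose not, and take a sequence of counterexamples with $t\to\infty$ whose Gram matrices converge to some $\Sigma$. Let $L\subset\mathbb R^m$ be the subspace of vectors with sum zero, and let $\Pi$ be the orthogonal projection onto $L$. The range of $\Sigma$ lies in $L$. Choose $c'>c$ and $\sigma>0$ with $c'^2(1+\sigma^2)\le2/\pi$. Put $K=(\Sigma+\sigma^2\Pi)^{1/2}$, which is invertible on $L$.

*The Gaussian rule.* The vectors $c'Ke_i\in L$ sum to zero and have lengths at most $\sqrt{2/\pi}$. Let $G$ be standard Gaussian on $L$. By Theorem 3.1 and Strassen's theorem, there are measurable functions $h_i\ge0$ on $L$ with sum 1 such that
$$Eh_i(G)=1/m,\qquad E[h_i(G)G]=c'Ke_i/m .$$
For $u\in L$, define $H_i(u)=Eh_i(K^{-1}(u+\sigma G))$. These functions are nonnegative, sum to 1, and have bounded derivatives of every order. If $\xi\sim N(0,\Sigma)$ is independent of $G$, then $K^{-1}(\xi+\sigma G)$ is standard Gaussian on $L$. Differentiating the Gaussian density, we obtain
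$$EH_i(\xi)=1/m,\qquad E\nabla H_i(\xi)=K^{-1}E[h_i(G)G]=c'\Pi e_i/m. \tag{3.1}$$

*Applying it to $T$.* Put $\mathbf w(x)=(w_1(x),\dots,w_m(x))\in L$, so that $|\mathbf w(x)|\le4\sqrt m$. Let $a=\sqrt{k/(t(k-t))}$, which tends to zero, and for any set $S$ let $\xi_S=a\sum_{x\in S}\mathbf w(x)$. By (2.2) and the central limit theorem, $\xi_T\to N(0,\Sigma)$ in law. In particular, $p_i:=EH_i(\xi_T)\to1/m$.

Define $U_i=mE[H_i(\xi_T)Y_t]\in\mathcal H$. For $x\ne y$, let $R$ be a uniform $(t-1)$-set that avoids both $x$ and $y$. When we subtract (2.3) at $y$ from (2.3) at $x$, the sets containing both points cancel. This leaves
$$
U_i(x)-U_i(y)=\frac{k}{k-1}\cdot\frac ma\,E\big[H_i(\xi_R+a\mathbf w(x))-H_i(\xi_R+a\mathbf w(y))\big].
$$
We can couple $R$ and $T$ so that they differ in at most three elements: order the categories at random and take the first admissible ones for each set. Then $|\xi_R-\xi_T|=O(a)$. Taylor's formula and (3.1) now give, uniformly in $x$ and $y$,
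$$
U_i(x)-U_i(y)=mE\nabla H_i(\xi_T)\cdot(\mathbf w(x)-\mathbf w(y))+o(1)=c'(w_i(x)-w_i(y))+o(1).
$$
Thus $\operatorname{osc}(U_i-c'w_i)\to0$.

*Removing the errors.* Fix $\eta>0$ with $(1-\eta)c'>c$. Given $T$, select $I=i$ with probability
$$(1-\eta)H_i(\xi_T)+1/m-(1-\eta)p_i .$$
These numbers sum to 1 and are eventually nonnegative. The index $I$ is uniform, and $E[Y_t\mid I]=(1-\eta)U_I$. By Lemma 3.3, $(1-\eta)c'w_I/(1+o(1))\preceq Y_t$. Hence $cw_I\preceq Y_t$ eventually, which is a contradiction. □

For the opposite bound, fix $v\in\{-1,1\}^k$ with $\lfloor k/2\rfloor$ positive entries. Put $v^0=v-\bar v\mathbf 1$ and $\nu=\|v^0\|^2$. Then $\nu\ge1-k^{-2}\ge8/9$. Define $d(k,t)=E|\langle Y_t,v^0\rangle|/\nu$. By (2.2),
$$d(k,t)^2\le\frac k{(k-1)\nu}<2. \tag{3.2}$$

**Theorem 3.2.** *As $\min(t,k-t)\to\infty$, both $c(k,t)$ and $d(k,t)$ tend to $\sqrt{2/\pi}$.*

*Proof.* By symmetry, take $t\le k/2$. The central limit theorem and the bound (2.2) on second moments give the limit of $d$. Taking $W=\pm v^0$ and $\phi=|\langle\cdot,v^0\rangle|$ shows that $c(k,t)\le d(k,t)$.

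To bound $c(k,t)$ from below, we reduce the number of values of $W$ by sampling, as in Maurey's empirical method (Pisier, 1981). Fix $0<c<\sqrt{2/\pi}$, $\delta>0$ and $m\ge2$. Let $W$ be centered with $\operatorname{osc}W\le2$, so that $\|W\|\le1$. Let $W_1,\dots,W_m$ be independent copies of $W$, with average $Z$. Put
$$\mathcal E=\{\|Z\|\le\delta\},\qquad W^*=\mathbf 1_{\mathcal E}\,(W_1-Z).$$
By exchangeability, $W^*$ has the law of $\mathbf 1_{\mathcal E}(W_I-Z)$, where $I$ is an independent uniform index. On $\mathcal E$, the vectors $(W_i-Z)/(1+\delta)$ satisfy the conditions of Lemma 3.4. Hence $cW^*/(1+\delta)\preceq Y_t$ for $t\ge t_0(m,c)$.

Since $E[\|Z\|^2\mid W_1]\le1/m$, we have $\Pr(\mathcal E^c\mid W_1)\le1/(m\delta^2)$. Moreover,
$$E[W^*\mid W_1]-W_1=-W_1/m-E[\mathbf 1_{\mathcal E^c}(W_1-Z)\mid W_1].$$
The oscillation of this vector is at most $\Delta=2/m+4/(m\delta^2)$. Lemma 3.3 now gives
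$$c(k,t)\ge\frac{c}{(1+\delta)(1+3\Delta)}\quad\text{for }t\ge t_0(m,c).$$
Let $t\to\infty$, then $m\to\infty$, and finally $\delta\to0$ and $c\to\sqrt{2/\pi}$. □

### 3.3. The Least Universal Parity

Put $\tau=(\gamma-1)/(\gamma+1)$. For a sign vector $v$, the *Warner design* $A^v$ has the two rows $(\mathbf 1\pm\tau v)/2$. Its parity is at most $\gamma$.

**Proposition 3.1.** *Let $P_M$ be a mixture with parity $\Gamma$ and weights $\alpha_t$.*

*(i) If $\sqrt k\,(\gamma-1)/2\le\sum_t\alpha_t\sqrt{\chi_t}\,c(k,t)$, then $P_M$ is $\gamma$-universal.*

*(ii) If $P_M$ is $\gamma$-universal, then $\sqrt k\,\tau\le\sum_t\alpha_t\sqrt{\chi_t}\,d(k,t)$.*

*Proof.* (i) Let $A$ have parity at most $\gamma$, and write $W_A=\frac{\gamma-1}2W$, so that $\operatorname{osc}W\le2$. Put $s_t=\sqrt{\chi_t/k}\,c(k,t)$. For convex $\phi$,
$$E\phi(W_{P_M})\ge\sum_t\alpha_tE\phi(s_tW)\ge E\phi\Big(\sum_t\alpha_ts_tW\Big)\ge E\phi(W_A).$$
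Now use (2.1).

(ii) For the vector $v$ fixed above, $E|\langle W_{A^v},v^0\rangle|=\tau\nu$. Apply (2.1) with $\phi=|\langle\cdot,v^0\rangle|$. □

When $\gamma$ is large, we need a different lower bound.

**Lemma 3.5.** *If a design $P$ with parity at most $\Gamma$ is $\gamma$-universal, then $\Gamma\ge\tau^2(1+(k-1)\gamma)$.*

*Proof.* Let $m_z$ and $s_z$ be the minimum and the sum of the row $P_z$, so that $\sum s_z=k$. Post-processing cannot decrease the sum of the row minima. Comparison with the $(k-1)$-subset design of parity $\gamma$ therefore gives
$$\sum_z m_z\le\frac k{1+(k-1)\gamma}.$$
For any sign vector $v$, the relation $P\succeq A^v$ gives $\sum_z|P_z\cdot v|\ge k\tau$. Average over all sign vectors and use $|P_z|^2\le\Gamma m_zs_z$. This yields
$$k\tau\le\sum_z|P_z|\le\sqrt\Gamma\sum_z\sqrt{m_zs_z}\le k\sqrt{\frac{\Gamma}{1+(k-1)\gamma}}.\qquad\square$$

Let $\Gamma^*_k(\gamma)$ be the infimum of those $\Gamma_0$ such that the minimax design is $\gamma$-universal at every parity $\Gamma\ge\Gamma_0$. Clearly $\gamma\le\Gamma_k(\gamma)\le\Gamma_k^*(\gamma)$. Define
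$$\kappa=\frac{\psi(\Gamma_k(\gamma))}{(k-1)\psi(\gamma)},\qquad\kappa^*=\frac{\psi(\Gamma^*_k(\gamma))}{(k-1)\psi(\gamma)}.$$

**Theorem 3.3.**

*(a) If $k\to\infty$ and $\gamma\to1$, at any relative rates, then $\kappa\to\pi/2$ and $\kappa^*\to\pi/2$.*

*(b) If $\gamma\to\infty$, then $\kappa\to1$ and $\kappa^*\to1$, uniformly in $k\geq3$.*

*(c) For all $k\ge3$ and $\gamma>1$, we have $2/5\le\kappa\le\kappa^*\le100$.*

*Proof. Lower bounds.* Suppose that some design with parity at most $\Gamma$ is $\gamma$-universal. By Lemma 2.1 and Proposition 3.1(ii), there is a $t$ with
$$k\tau^2\le\chi_t\,d(k,t)^2. \tag{3.3}$$

For (a), consider any sequence of such designs and pass to a subsequence on which $\min(t,k-t)$ either tends to infinity or is bounded. Note that $\tau^2\sim\psi(\gamma)/4$.

- If $\min(t,k-t)\to\infty$, then (2.4), (3.3) and Theorem 3.2 give $\psi(\Gamma)\ge(\pi/2-o(1))\,k\psi(\gamma)$.
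- If $\min(t,k-t)\le t_0$, then $\chi_t\le t_0(\Gamma-1)^2/k$. So (3.2) and (3.3) give $\Gamma-1\ge k\tau/\sqrt{2t_0}$. Since $\psi(\Gamma)\ge\frac12\min\{(\Gamma-1)^2,\Gamma-1\}$, it follows that $\psi(\Gamma)/(k\tau^2)\to\infty$.

Hence $\liminf\kappa\ge\pi/2$.

For general $k$ and $\gamma$, we have two bounds:
$$\kappa\ge\frac89\cdot\frac{4\gamma}{(\gamma+1)^2},\qquad \kappa\ge\frac{\gamma^2}{(\gamma+1)^2}-\frac1{\psi(\gamma)}.$$
The first follows from (2.4), (3.2) and (3.3). The second follows from Lemma 3.5, $\psi(\Gamma)\ge\Gamma-2$ and $k\ge3$. The first exceeds $2/5$ for $\gamma\le6$. The second exceeds $2/5$ for $\gamma\ge6$ and tends to 1 as $\gamma\to\infty$.

*Upper bounds.* Recall that $x_0=k/(\Gamma+1)$. We use two sufficient conditions for $P_q$ to be $\gamma$-universal. By Proposition 3.1(i) and Lemma 3.2, it is enough that
$$\chi_q\ge8k(\gamma-1)^2. \tag{3.4}$$
If $x_0<1$, then $q=1$, and by Lemma 2.2 it is enough that
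$$\Gamma-1\ge(k-1)(\gamma-1). \tag{3.5}$$
When $x_0<1$ and $\gamma\le3/2$, condition (3.5) holds automatically, because $\Gamma-1>k-2$.

For (a), fix $\eta>0$ and suppose that $\psi(\Gamma)\ge(1+\eta)\frac\pi2(k-1)\psi(\gamma)$. We have $\min(q,k-q)\ge x_0-1$. By (2.5) and Theorem 3.2, there is therefore an $x_1=x_1(\eta)$ such that
$$4\chi_q\,c(k,q)^2\ge(1+\eta)^{-1/2}\,\frac2\pi\,\psi(\Gamma)\quad\text{whenever }x_0\ge x_1 .$$
For $k$ large and $\gamma$ near 1, depending only on $\eta$, we check three cases.

- If $x_0\ge x_1$, the last display gives $4\chi_qc(k,q)^2\ge k(\gamma-1)^2$. So Proposition 3.1(i) applies.
- If $1\le x_0<x_1$, then $\chi_q\ge\frac4{25}(k/x_1-3)$ by (2.5). So (3.4) holds.
- If $x_0<1$, then (3.5) holds.

Hence $\limsup\kappa^*\le\pi/2$.

For (b), let $\gamma\ge2$. Every $\Gamma$ satisfying (3.5) then has $x_0<1$. Since $\psi(\Gamma)\le\Gamma-1$, we obtain $\kappa^*\le\gamma/(\gamma-1)$.

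For (c), suppose that $\psi(\Gamma)\ge100(k-1)\psi(\gamma)$. If $x_0\ge1$, then $\psi(\Gamma)<k-1$, and so $\gamma<4/3$. Now (2.5) gives $\chi_q\ge12(k-1)(\gamma-1)^2$, which implies (3.4). If $x_0<1$, only the case $\gamma>3/2$ remains. There $\psi(\gamma)>(\gamma-1)/3$, and (3.5) follows. □

## 4. Further Properties of Mixtures and the RAPPOR Design

### 4.1. Designs with a Fixed Privacy Level

A survey organization will usually fix $\Gamma$ first. For a design $P$, let $\epsilon^*(P)$ be the supremum of $\log\gamma$ over those $\gamma\ge1$ for which $P$ is $\gamma$-universal. In this subsection, mixtures may include the constant rows $t=0$ and $t=k$, with $\chi_0=\chi_k=0$. These rows contribute zero in Proposition 3.1, and its proof is unchanged.

**Theorem 4.1.** *Fix $\Gamma>1$ and let $k\to\infty$. Uniformly over all mixtures with parity $\Gamma$,*
$$\sqrt k\,\epsilon^*(P_M)=\sqrt{8/\pi}\,\sum_t\alpha_t\sqrt{\chi_t}+o(1).$$

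*Proof.* By Proposition 3.1(ii), (2.4) and (3.2), any $\gamma$ for which $P_M$ is $\gamma$-universal satisfies $\gamma-1=O(k^{-1/2})$. So $\gamma-1$, $2\tau$ and $\log\gamma$ agree up to $O(1/k)$.

Consider the two sums in Proposition 3.1. For fixed $t_0$, the terms with $\min(t,k-t)\le t_0$ have $\chi_t=O(1/k)$. In the other terms $\chi_t$ is bounded, and by Theorem 3.2 both $c(k,t)$ and $d(k,t)$ are arbitrarily close to $\sqrt{2/\pi}$ when $t_0$ is large. □

The basic RAPPOR design $P_R$ (Erlingsson et al., 2014) flips each bit of the indicator vector of the true category independently, with probability $1/(1+\sqrt\Gamma)$. Chai and Nayak (2019) showed that it is a mixture of $t$-subset designs. Let $R_q=(k-1)^2/(k\chi_q)$ denote their minimax risk.

**Corollary 4.1.** *Fix $\Gamma>1$ and let $k\to\infty$. With the supremum taken over all designs of parity at most $\Gamma$,*
$$\sup_P\epsilon^*(P)\sim\epsilon^*(P_q)\sim\sqrt{\frac{2\psi(\Gamma)}{\pi k}}\sim\sqrt{\frac8{\pi R_q}},\qquad
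\frac{\epsilon^*(P_R)}{\epsilon^*(P_q)}\to\frac{2\Gamma^{1/4}}{1+\sqrt\Gamma}<1.$$

*Proof.* The first assertion follows from Lemma 2.1, (2.4), (2.5) and Theorem 4.1. Under RAPPOR, $t/k\to1/(1+\sqrt\Gamma)$ in probability, so $u\to\sqrt\Gamma$ in (2.4). The second assertion then follows from Theorem 4.1. □

Thus the minimax risk for one loss function determines, asymptotically, the level up to which $P_q$ is best for all loss functions. RAPPOR loses a fixed fraction of that level. The loss comes from the design, so a better estimator cannot recover it.

### 4.2. Three Categories

Under squared error loss with the minimax linear estimators, mixtures never improve on $P_q$ (Chai and Nayak, 2019, Theorem 4.2). For universality they can, so Theorem 3.3 cannot be strengthened to exact optimality of $P_q$. When $k=3$, the minimax design is $P_1$, which needs parity $2\gamma-1$ by Lemma 2.2.

**Theorem 4.2.** *For every $\gamma>1$,*
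$$\Gamma_3(\gamma)=\gamma-1+\sqrt{\gamma^2-\gamma+1}<2\gamma-1 .$$
*This value is attained by a proper mixture of $P_1$ and $P_2$.*

*Proof.* Put
$$\theta=\frac1{\gamma+\sqrt{\gamma^2-\gamma+1}}\in(0,\tfrac12),\qquad\rho=\frac1{2-\theta},\qquad\beta=\frac{\gamma-1}\rho .$$
Then $1+\beta$ is the stated value. Since $(\gamma-1)\theta^2-2\gamma\theta+1=0$, we also have $\rho=1-\gamma\theta/(1+\theta)$.

For a row $r$, let $r_{23}=(r(2)+r(3))/2$, and define
$$a(r)=\frac{r(1)-\gamma r_{23}}\beta,\qquad b(r)=\frac{r_{23}-\gamma r(1)}\beta .$$
On the rows $r_T=\mathbf 1+\beta\mathbf 1_T$, these functionals take the following values.

| $T$ | $a(r_T)$ | $b(r_T)$ |
|---|---|---|
| $\{1\}$ | $1-\rho$ | $-\gamma-\rho$ |
| $\{1,2\},\{1,3\}$ | $1-\gamma/2-\rho$ | $1/2-\gamma-\rho$ |
| $\{2\},\{3\}$ | $-\gamma/2-\rho$ | $1/2-\rho$ |
| $\{2,3\}$ | $-\gamma-\rho$ | $1-\rho$ |

The two expressions for $\rho$ give
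$$(1-\theta)(1-\rho)+2\theta(1-\gamma/2-\rho)=0,\qquad(1-\theta)(1-2\rho)+\theta(1-\rho)=0. \tag{4.1}$$

*Attainment.* Let $P$ have the rows $(1-\theta)r_T$ for $|T|=1$ and $\theta r_T$ for $|T|=2$, divided by their common column sum.

As in Lemma 2.1, every design of parity at most $\gamma$ is a post-processing of one with rows $y_S(\mathbf 1+(\gamma-1)\mathbf 1_S)$, where $|S|\in\{1,2\}$. Equality of the column sums forces $y_{\{j\}}-y_{\{j\}^c}$ to be independent of $j$. Such a design is therefore a mixture of the three Warner designs and the 1-subset or 2-subset design of parity $\gamma$. It suffices to imitate each of these from $P$.

- Report whether $1\in T$. By (4.1), the two merged rows have $a=0$ and $b=0$, respectively. So they form the Warner design for $\{1\}$ against $\{2,3\}$. The other two Warner designs follow by symmetry.
- Report a random element of $T$. This gives a 1-subset design with parity $(1+\beta)/(1+\theta\beta/2)$. That is at least $\gamma$, because $1-\gamma\theta/2\ge\rho$.
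- If $T$ is a singleton, complete it to a random pair. This gives a 2-subset design with parity $1+\beta(1+\theta)/2$. That is at least $\gamma$, because $(1+\theta)/2\ge\rho$.

A $t$-subset design is sufficient for any $t$-subset design of smaller parity, by (2.1). Hence $P$ is $\gamma$-universal.

*Optimality.* Let $\lambda=(2\rho-1)/(1-\rho)>0$ and $\phi=\max(\lambda a,b)$. The function $\phi$ is sublinear and vanishes on both rows of the Warner design for $\{1\}$ against $\{2,3\}$. Every $\gamma$-universal design $Q$ therefore has $\sum_z\phi(Q_z)\ge0$.

By the choice of $\lambda$ and by (4.1),
$$\lambda(1-\rho)+(1-2\rho)=0,\qquad2\lambda(1-\gamma/2-\rho)+(1-\rho)=0. \tag{4.2}$$
We claim that $\phi(r_T)=\lambda a(r_T)$ when $1\in T$, and $\phi(r_T)=b(r_T)$ otherwise. For $\{1\}$ and $\{2,3\}$ this is clear from the signs. For $\{1,2\}$ we have $\lambda a=-(1-\rho)/2>b$. For $\{2\}$ we have $b=-\lambda(1-\rho)/2>\lambda a$. So (4.2) says that $\phi(r_T)$ sums to zero over the singletons, and also over the pairs.

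Now let $0<\beta'<\beta$. The values of $a$ and $b$ at $\mathbf 1+\beta'\mathbf 1_T$ are $\beta'/\beta$ times the entries of the table, with $\rho$ replaced by the larger number $(\gamma-1)/\beta'$. Both sums then become negative. Thus no mixture with parity $1+\beta'$ is $\gamma$-universal, and Lemma 2.1 completes the proof. □

## 5. Discussion

We have quantified how much privacy must be given up to replace optimality for one loss function by sufficiency for all. For many categories and small $\epsilon$, the minimax design of Chai and Nayak is asymptotically the least costly design with this property, and the hardest designs to imitate are balanced yes/no questions. The factor $\pi/2$ is the price of reducing a nearly Gaussian statistic to its sign. Theorem 3.1 is the reason that richer designs cost no more.

Several questions remain. Our proof of Theorem 3.3(a) gives no rate of convergence, and the constants in part (c) have not been optimized. We have not determined the limit of $\kappa$ as $k\to\infty$ with $\gamma$ fixed. Theorem 4.2 suggests that proper mixtures will matter there. We have also not treated protocols that return to the same respondent several times.
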